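# Instance-Optimal Budgets for Non-stochastic Combinatorial Bandits with Subset-Dependent Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification in non-stochastic combinatorial bandits. A learner queries sets of up to $k$ out of $n$ arms, and the feedback of an arm depends on the set and converges at an unknown speed. The known sufficient budgets are governed by the slowest of the exponentially many query sets, and the known necessary budget by the fastest. We determine the optimal budget, up to polylogarithmic factors, for *every* rank envelope, that is, for every way in which the best arm's rank can be distributed over the query sets in the course of time. The answer is an explicit max–min of quantiles taken at hypergeometric levels, plus the cost of one duel. For query sets of a fixed size, a single randomized algorithm attains this budget on every instance without prior knowledge. In particular, the maximum over query sets can be replaced by a trimmed mean. We also prove that error-free learners can need exponentially larger budgets, and that two natural strengthenings of our notion of optimality are unattainable.

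## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses among alternatives, called arms, and learns about them only through the resulting feedback. In best arm identification with a fixed budget, it must name the best arm after a prescribed number of choices (Audibert et al., 2010). The feedback is usually taken to be stochastic. Jamieson and Talwalkar (2016) assume only that it converges, at a speed the learner does not know. This non-stochastic model is the foundation of Hyperband (Li et al., 2017).

In many applications an action is a *set* of arms, such as solvers raced in parallel or products displayed together. The feedback of an arm may then depend on its companions. Brandt et al. (2022) extended the non-stochastic model to this situation, covering numerical and preference feedback alike. They proposed elimination algorithms of varying aggressiveness, and their bounds on the required budget $B$ have, up to logarithms, the form

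$$\frac nk\,\min_Q\,(\text{convergence time of }Q)\ \lesssim\ B\ \lesssim\ \frac nk\,\max_Q\,(\text{convergence time of }Q).$$

They leave the difference between the two sides unresolved, and they ask whether it helps to change the elimination strategy during a run.

This difference is the central difficulty of the model. The best arm lies in $\binom{n-1}{k-1}$ sets of size $k$, and subset dependence means that these sets behave differently. One slow set ruins the upper bound, and one fast set ruins the lower bound. In this paper, we determine what lies in between.

**Our contribution.** We describe an instance by its *rank envelope*, which records in what fraction of the query sets the best arm is outside the top $l$ after $t$ queries (Section 2).

- For every envelope, we give a formula for the optimal budget. It is a lower bound up to an absolute constant, even for learners that know the envelope (Section 3). It is an upper bound up to logarithms (Section 4).
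- For a fixed set size, one algorithm attains the formula for all envelopes simultaneously. It draws query sets at random, fills them up with discarded arms, and adapts its aggressiveness in every round.
- Consequently, $n/k$ times the *mean* convergence time suffices up to logarithms. This holds even if a fraction $\frac{k-1}{4(n-1)}$ of the best arm's sets is arbitrarily slow, whereas twice that fraction cannot be tolerated. The guarantee carries over to stochastic feedback (Section 5).
- Randomization is necessary. Moreover, no learner can adapt to which set size is reliable, or compete with learners that know the slow sets up to a relabeling of the arms (Theorem 3.2).

**Related Work.** The closest work is Brandt et al. (2022), whose model we use. Their algorithms extend Successive Rejects (Audibert et al., 2010) and Successive Halving (Karnin et al., 2013; Jamieson and Talwalkar, 2016). AC-Band (Brandt et al., 2023) varies the aggressiveness across epochs, but its guarantee still involves the slowest set that the best arm meets. For stochastic winner feedback, Haddenhorst et al. (2021) obtain nearly optimal worst-case rates in terms of the smallest gap.

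For stochastic duels, Saad et al. (2026) prove matching bounds in terms of quantiles of the rows of the gap matrix, and their algorithm also uses discarded arms. In stochastic models a slow comparison is merely uninformative. In ours it can be consistently misleading. Persistently wrong pairwise comparisons are studied by Dang and Huang (2024), who separate deterministic from randomized algorithms. Our main lower bound extends their cyclic arrangement of indistinguishable candidates from pairs to sets. Beretta et al. (2021) find tournament champions with few losses.

Comparing against learners that know the instance up to a rearrangement follows Afshani et al. (2017) and, for stochastic bandits, Chen and Li (2015) and Yao et al. (2026). Our final comparison uses the selection principle of Lepski (1991), which Saad et al. (2026) apply to quantile estimation.

## 2 Problem Formulation

The arms are $[n]=\{1,\dots,n\}$, and $2\le k\le n$ is the maximal set size. Let $\mathcal Q_\kappa$ be the family of sets of size $\kappa$, and $\mathcal Q_\kappa(i)$ the family of those containing $i$. We write

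$$N_\kappa=\binom{n-1}{\kappa-1},\qquad N'_\kappa=\binom{n-2}{\kappa-2}$$

for the numbers of sets in $\mathcal Q_\kappa$ that contain one given arm and two given arms.

An *instance* $\mathbf s$ is a family of reals $s_{i|Q}(t)$, indexed by $2\le|Q|\le k$, $i\in Q$ and $t\ge1$, and fixed in advance. The $t$-th query of $Q$ reveals $(s_{i|Q}(t))_{i\in Q}$. Typical statistics are empirical means and winning frequencies. Our upper bounds hold for any statistic. Our lower bounds are realized by numerical feedback, since every real sequence is the sequence of empirical means of a unique reward sequence.

**Best arm.** We adopt the two assumptions of Brandt et al. (2022).

- **(A1)** All limits $S_{i|Q}=\lim_{t\to\infty}s_{i|Q}(t)$ exist.
- **(A2)** Some arm $i^*$, the *generalized Condorcet winner*, satisfies $S_{i^*|Q}>S_{j|Q}$ for all $Q\ni i^*$ and $j\in Q\setminus\{i^*\}$.

**Goal.** A learner with budget $B$ makes at most $B$ queries on any input and then outputs an arm. It may be randomized. It *succeeds* on a class of instances if it outputs $i^*$ with probability at least $3/4$ on each of them. We allow the sizes of its queries to be restricted to a nonempty set $K\subseteq\{2,\dots,k\}$. The original model is $K=\{2,\dots,k\}$.

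**Problem characteristics.** For $Q\ni i^*$, the rank of the best arm is

$$\mathrm{rk}_Q(t)=|\{j\in Q: s_{j|Q}(t)\ge s_{i^*|Q}(t)\}|.$$

The *settling time* $\tau_Q$ is the first time from which this rank stays equal to $1$. The *rank envelope* of $\mathbf s$ is

$$\pi^{\mathbf s}_\kappa(t,l)=\max_{t'\ge t}\ \frac{|\{Q\in\mathcal Q_\kappa(i^*):\mathrm{rk}_Q(t')>l\}|}{N_\kappa},\qquad 1\le l<\kappa\le k.$$

In general, an *envelope* is an array $\pi_\kappa(t,l)\in\{0,1/N_\kappa,\dots,1\}$ that is non-increasing in $t$ and $l$ and vanishes for large $t$. Let $\mathfrak S(\pi)$ be the class of instances satisfying (A1), (A2) and $\pi^{\mathbf s}\le\pi$. The quantity we want to determine is

$$B^*_K(\pi)=\text{the least budget with which some learner using sizes in }K\text{ succeeds on }\mathfrak S(\pi).$$

This learner may be tailored to $\pi$.

To state the answer, let $Y_m=|Q\cap[m]|$ for $Q$ uniform in $\mathcal Q_\kappa$. For $1\le l<\min\{m,\kappa\}$, put

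$$p_\kappa(m,l)=\frac{\mathbb E\,(Y_m-l)_+}{\mathbb E\,Y_m},\qquad T_\kappa(m,l)=\min\{t\ge1:\pi_\kappa(t,l)<p_\kappa(m,l)\}.$$

If $m$ arms always take the top places and share them evenly, each of them misses the top $l$ in a fraction $p_\kappa(m,l)$ of its sets. So $T_\kappa(m,l)$ is the time from which the best arm does better than one of $m$ equal contenders. Define

$$h_K(m)=\min_{\kappa\in K}\ \min_{1\le l<\min\{m,\kappa\}}\ \frac{m\,T_\kappa(m,l)}{\min\{l,\kappa-l\}},\qquad H_K=\max_{2\le m\le n}h_K(m).$$

Here $m$ stands for the number of remaining candidates, and $l$ for the aggressiveness of the elimination. The minimum is inside the maximum, so the strategy may switch as the field shrinks.

Deciding between the last two candidates requires one more term. We have $p_\kappa(2,1)=N'_\kappa/(2N_\kappa)=\frac{\kappa-1}{2(n-1)}$. Put

$$\varepsilon_\kappa(t)=\Big(1-\frac{\pi_\kappa(t,1)}{p_\kappa(2,1)}\Big)_+,\qquad D_\kappa=\min_{t:\ \varepsilon_\kappa(t)>0}t\cdot\min\{N'_\kappa,\varepsilon_\kappa(t)^{-2}\},\qquad D_K=\min_{\kappa\in K}D_\kappa.$$

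The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n$ and in their argument.

**Examples.**

(a) Let $\bar\gamma_Q(t)=\sup_{t'\ge t}\max_{i\in Q}|s_{i|Q}(t')-S_{i|Q}|$. Let $\Delta_{(l)|Q}$ be the gap between $S_{i^*|Q}$ and the $l$-th largest limit in $Q$. Up to the treatment of ties, the convergence times in the analysis of Brandt et al. (2022) are

$$\theta_Q(l)=\min\{t:2\bar\gamma_Q(t)<\Delta_{(l+1)|Q}\}.$$

We have $\mathrm{rk}_Q(t)\le l$ for $t\ge\theta_Q(l)$. Hence $\mathbf s\in\mathfrak S(\pi)$ if $\pi_\kappa(t,l)$ is the fraction of sets in $\mathcal Q_\kappa(i^*)$ with $\theta_Q(l)>t$. For this envelope, $T_\kappa(m,l)$ is the upper $p_\kappa(m,l)$-quantile of the times $\theta_Q(l)$.

(b) Let $k=2$, and let $\pi$ be the tail function of settling times $\tau_{(1)}\ge\dots\ge\tau_{(n-1)}$. Then $H_{\{2\}}=\max_m m\,\tau_{(\lfloor m/2\rfloor)}$, which has the form familiar from Successive Halving.

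(c) Let $\pi_k(t,l)=\lfloor N_kt^{-\alpha}\rfloor/N_k$ for a fixed $\alpha\in(0,1]$. The case $\alpha=1/2$ corresponds to evenly spread gaps and convergence at rate $t^{-1/2}$. The slowest set can then need about $\binom{n-1}{k-1}^{1/\alpha}$ queries. Our results give $B^*_{\{k\}}(\pi)=\tilde\Theta\big((n/k)^{1/\alpha}\big)$; see Appendix C.3.

## 3 Lower Bounds

**Theorem 3.1.** *For every envelope $\pi$ and every $K$,*

$$\text{(i)}\quad B^*_K(\pi)\ge H_K/16,\qquad\qquad\text{(ii)}\quad B^*_K(\pi)\ge D_K/100.$$

Part (i) remains true on the smaller class in which $\pi$ bounds the tails of the times $\theta_Q(l)$; see Remark B.2.

The next result delimits what any algorithm can achieve. A *pattern class* consists of all instances whose settling times $\tau_Q$ are, after some relabeling of the arms, bounded by a prescribed table. Unlike an envelope, such a table describes how the slow sets overlap.

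**Theorem 3.2.** *Let $T_0\ge2$ be an arbitrary integer.*

*(i) There is an envelope $\pi$ with $H_{\{k\}}+D_k=O(n/k)$ such that every learner that is almost surely correct on $\mathfrak S(\pi)$ needs $B\ge\min\{T_0,\lfloor N'_k/4\rfloor\}$.*

*(ii) If $|K|\ge2$, there are envelopes $\pi,\pi'$ with $B^*_K(\pi),B^*_K(\pi')\le n$ such that no learner with $B<T_0$ succeeds on $\mathfrak S(\pi)\cup\mathfrak S(\pi')$.*

*(iii) If $4\le k\le n-2$, there are two pattern classes, on each of which some learner succeeds with $\binom nk$ queries of size $k$, such that no learner with $B<T_0$ succeeds on their union.*

Both theorems are proved in Appendix B.

## 4 Algorithms

### 4.1 Generalized Condorcet Winner Identification

To *read $Q$ at depth $t$* means to query $Q$ until it has been queried at least $t$ times, and then to look up $(s_{i|Q}(t))_{i\in Q}$. This costs at most $t$ queries. "Best" and "worst" refer to these values, with ties broken by index.

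Let $\Lambda=\log_2n$ and $C=2^{18}$, and put

$$w_\kappa(l)=\min\{l,\kappa-l\},\qquad d_\kappa(l)=\lceil w_\kappa(l)/(3\Lambda)\rceil.$$

Let $F_\kappa$ be the grid obtained by starting from $f=1$ and applying $f\mapsto f+d_\kappa(f)$ until $\kappa-1$ is reached. A *strategy* is a pair $(\kappa,f)$ with $\kappa\in K$ and $f\in F_\kappa$. By Lemma C.1, the number of strategies is $L=O(|K|\log n\log k)$.

Once few candidates remain, the sets consisting only of candidates are so rare that all of them may be slow. Our basic routine therefore conditions a random set only on containing as many candidates as the strategy needs.

**Algorithm 1: Sieve$(U,\kappa,f,b)$**

1. Set $M=|U|$, $d=d_\kappa(f)$ and $t=\lfloor bd/M\rfloor$. If $t=0$ or $M<8f$, return $\emptyset$.
2. *(Nomination.)* If $\kappa M/n\ge24f$, draw $\lfloor M/(4f)\rfloor$ independent uniform sets $Q\in\mathcal Q_\kappa$ and read them at depth $t$. From each, nominate the best $f$ arms of $Q\cap U$, or all of them if there are fewer. Return the nominated arms.
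3. *(Rejection.)* Otherwise set $V=U$. While $|V|>M/4$, draw $Q$ uniformly from $\{Q\in\mathcal Q_\kappa:|Q\cap V|\ge f+d\}$, read it at depth $t$, and delete the worst $d$ arms of $Q\cap V$ from $V$. Return $V$.

The draw in step 3 is possible because $f+d\le\min\{\kappa,2f\}$ and $2f\le M/4$. It can be implemented by first sampling $|Q\cap V|$. Both branches read at most $M/d$ sets. Hence Sieve uses at most $b$ queries and returns at most $M/4$ arms.

The routine **Halve** runs Sieve $q$ times independently and keeps the arms returned by more than $q/2$ runs. There are fewer than $M/2$ such arms. It then adds arms of $U$ until exactly $\lfloor M/2\rfloor$ are kept.

The last candidates are compared in pairs. Let $G=1+\lfloor\log_2B\rfloor$.

**Algorithm 2: Duel$(i,j,\kappa,b',\delta')$**

1. For $t=1,2,4,\dots,2^{G-1}$, set $\nu=\lfloor b'/(Gt)\rfloor$, and skip $t$ if $\nu=0$.
   - If $\nu\ge N'_\kappa$, take all sets of size $\kappa$ containing $i$ and $j$, and put $c_t=0$.
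   - Otherwise take $\nu$ of them independently and uniformly, and put $c_t=\sqrt{2\ln(2G/\delta')/\nu}$.
   - Read these sets at depth $t$. Let $\hat z_t$ be the average of $\operatorname{sign}(s_{i|Q}(t)-s_{j|Q}(t))$.
2. Take the largest $t$ with $|\hat z_t|>c_t$. Return $j$ if there is such a $t$ and $\hat z_t<0$. Otherwise return $i$.

**Algorithm 3: Combinatorial Successive Sieving (CSS)**

*Input:* budget $B$, error probability $\delta\in(0,1)$, sizes $K$, final size $k_0\in K$.

*Initialization:* $U=[n]$, $g=\lceil\log_2(2L)\rceil$, $J=2^gC$, $q=\lceil8\ln(2g\Lambda/\delta)\rceil$ and $b=B/(2\Lambda Lgq)$.

1. While $|U|\ge J$, play one round. For every strategy $(\kappa,f)$, start from $U$ and apply Halve $g$ times in succession with parameters $(\kappa,f,b)$. Replace $U$ by the union of the $L$ results.
2. Make any arm of $U$ the champion. For each other arm of $U$ in turn, run Duel on that arm and the champion with parameters $(k_0,B/(2J),\delta/(2J))$. The returned arm is the new champion.

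*Output:* the last champion.

A round leaves at most $L|U|/2^g\le|U|/2$ arms, so there are at most $\Lambda$ rounds. Each of the two steps therefore uses at most $B/2$ queries.

### 4.2 Theoretical Guarantees

**Theorem 4.1.** *On every instance in $\mathfrak S(\pi)$, CSS returns $i^*$ with probability at least $1-\delta$ if*

$$B\ge48\,C\Lambda^2L^2gq\,H_K\qquad\text{and}\qquad B\ge40\,JG\ln(4JG/\delta)\,D_{k_0}.$$

*Thus a budget of $\tilde O\big(|K|^2(H_K+D_{k_0})\ln(2/\delta)\big)$ suffices.*

A learner that knows $\pi$ needs only one strategy per round. This determines the optimal budget for every $K$, including the original model.

**Theorem 4.2.** *For every envelope $\pi$ and every $K$,*

$$\frac{H_K+D_K}{116}\ \le\ B^*_K(\pi)\ \le\ O\big(H_K\log^3n+D_K\log^2(2D_K)\big).$$

For a single set size, Theorems 3.1 and 4.1 show that knowing the envelope saves only logarithmic factors.

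**Corollary 4.3.** *Run CSS with $K=\{k\}$. On every instance $\mathbf s$ satisfying (A1) and (A2), it returns $i^*$ with probability at least $1-\delta$ as soon as its budget reaches*

$$\tilde O\big(B^*_{\{k\}}(\pi^{\mathbf s})\ln(2/\delta)\big).$$

By Theorem 3.2(ii), the corresponding statement for several sizes is false for every algorithm. By part (iii), it is also false if envelopes are replaced by pattern classes. Part (i) shows that a small error probability is essential: for $k=\lfloor n/2\rfloor$, CSS can need only polylogarithmically many queries where every error-free learner needs $2^{\Omega(n)}$.

**Corollary 4.4.** *Discard the $\lfloor N'_k/4\rfloor$ largest of the settling times $\tau_Q$, $Q\in\mathcal Q_k(i^*)$, and let $\bar\tau$ be the mean of the others. Then CSS with $K=\{k\}$ returns $i^*$ with probability at least $1-\delta$ with a budget of $\tilde O\big(\frac nk\bar\tau\ln(2/\delta)\big)$.*

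The proof uses $l\approx km/(2n)$ for large $m$ and $l=1$ for small $m$. The strategy thus begins by halving and ends by keeping only winners. The amount of trimming is optimal up to a factor of two. Indeed, if $\lceil N'_k/2\rceil$ sets may be unsettled before time $T_0$, then $T_k(2,1)\ge T_0$ and $B^*_{\{k\}}\ge T_0/8$.

Finally, one run of CSS recovers all three guarantees in Table 1 of Brandt et al. (2022). Let $\theta_{\rm WS}\ge\theta_{\rm H}\ge\theta_{\rm R}$ be the maxima over $Q\ni i^*$ of $\theta_Q(1)$, $\theta_Q(\lceil|Q|/2\rceil)$ and $\theta_Q(|Q|-1)$. Up to logarithms, their budgets are $\frac nk\theta_{\rm WS}$, $\frac nk\theta_{\rm H}$ and $n\theta_{\rm R}$.

**Corollary 4.5.** *Let $K$ consist of the powers of two in $\{2,\dots,k\}$, and let $k_0=2$. Then a budget of $\tilde O\big(\min\{\frac nk\theta_{\rm H},n\theta_{\rm R}\}\ln(2/\delta)\big)$ suffices for CSS.*

The proofs are in Appendix C.

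## 5 Applications to Stochastic Settings

**Numerical feedback.** Suppose that each query of $Q$ returns an independent random vector with a fixed law, whose coordinates are $\sigma$-sub-Gaussian with means $S_{i|Q}$ satisfying (A2). The coordinates may be dependent. The statistic is the empirical mean.

**Corollary 5.1.** *Discard the $\lfloor N'_k/4\rfloor$ largest of the values $\Delta_{(2)|Q}^{-2}$, $Q\in\mathcal Q_k(i^*)$, and let $A$ be the mean of the others. A majority vote over independent runs of CSS returns $i^*$ with probability at least $1-\delta$ with a total budget of*

$$\tilde O\Big(\frac nk(1+\sigma^2A)\ln\frac2\delta\Big).$$

**Preference feedback.** Winner feedback consists of indicator vectors, so the corollary applies with $\sigma=1/2$. It replaces the largest inverse squared gap in the worst-case rates of Haddenhorst et al. (2021) and Brandt et al. (2022) by a trimmed mean. We do not claim instance optimality within the stochastic model.

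## 6 Future Work

We have not optimized the constants or the logarithmic factors, and CSS is not meant to be practical as stated. It would be useful to have a version with small overhead, and to know the optimal dependence on $\delta$. Our lower bounds use numerical feedback, so it remains to decide whether they hold for every envelope that winning frequencies can produce.

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $N_\kappa,\ N'_\kappa$ | numbers of $\kappa$-sets containing one, respectively two, given arms |
| $\pi_\kappa(t,l)$ | bound on the fraction of the sets of $i^*$ in which it misses the top $l$ |
| $p_\kappa(m,l)$ | the same fraction for one of $m$ equal contenders |
| $T_\kappa(m,l)$ | first time at which $\pi_\kappa(t,l)<p_\kappa(m,l)$ |
| $H_K,\ D_K$ | costs of the elimination and of the final comparison |
| $Y_m,\ \mu_m$ | number of arms of $[m]$ in a uniform $\kappa$-set, and its mean $\kappa m/n$ |
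| $w_\kappa(l),\ \Lambda,\ C$ | $\min\{l,\kappa-l\}$, $\log_2n$ and $2^{18}$ |

## B Proofs for Section 3

Let $1+X_m$ have the law of $Y_m$ conditioned on $1\in Q$. By symmetry, $\mathbb E[Y_m\varphi(Y_m)]=\mu_m\mathbb E\,\varphi(1+X_m)$ for every function $\varphi$. Hence

$$p_\kappa(m,l)=\mathbb E\Big(1-\frac l{1+X_m}\Big)_+.\tag{1}$$

In particular, $p_\kappa(m,l)$ is non-decreasing in $m$, and $T_\kappa(m,l)$ is non-increasing in $m$.

### B.1 Proof of Theorem 3.1(i)

**Lemma B.1.** *Let $m\le n$ be prime. Every $Q\in\mathcal Q_\kappa$ can be ordered, with the arms of $Q\cap[m]$ first, so that the following holds. For all $i\in[m]$ and $1\le l<\min\{m,\kappa\}$, arm $i$ has position greater than $l$ in at most $\lceil N_\kappa p_\kappa(m,l)\rceil$ sets.*

*Proof.* Identify $[m]$ with $\mathbb Z_m$. Since $m$ is prime, translations act freely on the nonempty proper subsets of $\mathbb Z_m$. Order one subset in each orbit arbitrarily, and transport this order to the rest of the orbit. Use these orders whenever $Q\cap[m]$ is a proper subset. The number of sets $Q$ with a given intersection depends only on the size of that intersection. So these sets contribute the same count for every $i\in[m]$.

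Suppose that $R>0$ sets contain all of $[m]$. Number them $0,\dots,R-1$, and in the $r$-th one order $\mathbb Z_m$ cyclically, starting from $\lfloor rm/R\rfloor$. Arm $i$ has position greater than $l$ exactly when $rm/R$ lies in a certain half-open arc of length $m-l$ of the circle $\mathbb R/m\mathbb Z$. These $R$ points are equally spaced, so the arc contains $\lfloor R(m-l)/m\rfloor$ or $\lceil R(m-l)/m\rceil$ of them.

The total counts of any two arms therefore differ by at most one. Their average is $\frac1m\binom n\kappa\mathbb E(Y_m-l)_+=N_\kappa p_\kappa(m,l)$, which proves the claim. ∎

*Proof of Theorem 3.1(i).* First let $m$ be prime, and fix the orders of Lemma B.1 for all sizes.

**Step 1: The instances.** In the reference input $\mathbf s^0$, the arm in position $r$ of a set has value $-4^r$ at all times. For $i\in[m]$, obtain $\mathbf s^i$ from $\mathbf s^0$ as follows. In every set $Q$ where $i$ has position $l+1\ge2$, raise its value to $0$ from time $T_{|Q|}(m,l)$ on. Then (A1) and (A2) hold with best arm $i$.

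Fix $\kappa,t,l$. In $\mathbf s^i$, a set of size $\kappa$ has $\mathrm{rk}_Q(t)>l$ exactly when $i$ has a position $l'+1$ with $l'\ge l$ and $t<T_\kappa(m,l')$. If there is such an $l'$, let $l_0$ be the smallest. The number of these sets is then at most

$$\lceil N_\kappa p_\kappa(m,l_0)\rceil\le N_\kappa\pi_\kappa(t,l_0)\le N_\kappa\pi_\kappa(t,l).$$

The first inequality holds because $t<T_\kappa(m,l_0)$ and $N_\kappa\pi_\kappa(t,l_0)$ is an integer. Since $\pi$ is non-increasing in $t$, we get $\mathbf s^i\in\mathfrak S(\pi)$.

**Step 2: Few instances are detected.** Fix the learner's random seed and run it on $\mathbf s^0$. Let $n_Q$ be the number of queries of $Q$. Call $i\in[m]$ *exposed* if it has position $l+1\ge2$ in some $Q$ with $n_Q\ge T_{|Q|}(m,l)$.

For $\kappa\in K$ we have $T_\kappa(m,l)\ge w_\kappa(l)h_K(m)/m$. Also, $w_\kappa$ takes each positive integer value at most twice. Hence $Q$ exposes at most $2mn_Q/h_K(m)$ arms, and at most $2mB/h_K(m)$ arms are exposed in total.

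If $i$ is not exposed, the run on $\mathbf s^i$ is identical to the run on $\mathbf s^0$. So the learner is correct on at most $1+2mB/h_K(m)$ of the $m$ instances. Averaging over the seed, success implies

$$\frac{3m}4\le1+\frac{2mB}{h_K(m)}.$$

As $m\ge2$, this gives $B\ge h_K(m)/8$.

**Step 3: General $m$.** By Bertrand's postulate there is a prime $m'\in(m/2,m]$. Monotonicity of $T_\kappa$ gives $h_K(m')\ge h_K(m)/2$, and so $B\ge h_K(m)/16$. ∎

**Remark B.2.** Suppose that $i$ has position $l'+1\ge2$ in $Q$. In $\mathbf s^i$ we have $\bar\gamma_Q(t)\le4^{l'+1}$ always, and $\bar\gamma_Q(t)=0$ for $t\ge T_{|Q|}(m,l')$. For $l>l'$ we have $\Delta_{(l+1)|Q}=4^{l+1}$, so $\theta_Q(l)=1$. If $i$ has position $1$, then $\bar\gamma_Q\equiv0$. In all cases $\theta_Q(l)>t$ implies $\mathrm{rk}_Q(t)>l$. Thus $\pi$ also bounds the tails of the times $\theta_Q(l)$ in the hard instances.

### B.2 Proof of Theorem 3.1(ii)

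**Step 1: Two random instances.** For $x\in\{1,2\}$, we construct a random instance with best arm $x$. All arms other than $1$ and $2$ have value $0$. In a set containing only one of these two arms, that arm has value $1$. In a set containing both, one of them, the *leader*, has value $2$ and the other has value $1$.

Leaders are constant on each time block $[2^j,2^{j+1})$. They are chosen independently for different pairs $(\kappa,j)$. Write $\varepsilon=\varepsilon_\kappa(2^{j+1})$ and $u=N_\kappa\pi_\kappa(2^{j+1},1)$.

- If $\varepsilon>0$, then $u=(1-\varepsilon)N'_\kappa/2$. Arm $3-x$ leads in a uniformly random family of $u$ of the $N'_\kappa$ common sets, and $x$ leads in the others.
- If $\varepsilon=0$, then $u\ge\lceil N'_\kappa/2\rceil$. Regardless of $x$, arm $1$ leads in a fixed family of $\lfloor N'_\kappa/2\rfloor$ common sets, and arm $2$ leads in the others.

Arm $x$ always has rank at most $2$, and during the block it has rank $2$ in at most $u$ sets of size $\kappa$. For large $j$ we have $u=0$. So every realization belongs to $\mathfrak S(\pi)$.

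**Step 2: The information gathered.** Suppose $B\le D_K/100$. The learner obtains new information only when it queries a common set for the $2^j$-th time. It then sees one leader of type $(\kappa,j)$. Types with $\varepsilon=0$ contribute nothing to the Kullback–Leibler divergence between the two transcripts.

Consider an observed type with $\varepsilon>0$. We have $2^j\le B$ and $D_K\le2^{j+1}\min\{N'_\kappa,\varepsilon^{-2}\}$. Consequently

$$\varepsilon^2\le2^{j+1}/D_K\le1/50,$$

and at most $B/2^j\le N'_\kappa/50$ leaders of this type are observed.

Suppose that $r$ of them have been seen, of which $a$ were arm $1$. Under the two hypotheses, the next one is arm $1$ with probabilities

$$\beta_\pm=\frac{(1\pm\varepsilon)N'_\kappa/2-a}{N'_\kappa-r}.$$

Both lie in $[0.4,0.6]$, and they differ by at most $\varepsilon/0.98$. The conditional divergence is therefore at most

$$\frac{(\beta_+-\beta_-)^2}{\beta_-(1-\beta_-)}\le5\varepsilon^2\le\frac{10\cdot2^j}{D_K}.$$

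Summing over $2^j\le n_Q$, a set queried $n_Q$ times contributes at most $20n_Q/D_K$. By the chain rule, the total divergence is at most $20B/D_K\le1/5$. Pinsker's inequality bounds the total variation distance by $\sqrt{1/10}<1/2$. Success probability $3/4$ under both hypotheses would require distance at least $1/2$. ∎

### B.3 Proof of Theorem 3.2

**(i)** For $t<T_0$, let $\pi_k(t,l)=\lfloor N'_k/4\rfloor/N_k$, and let $\pi_\kappa(t,l)=1$ for $\kappa<k$. Let $\pi$ vanish from $T_0$ on. Lemma C.5 with $\bar\tau=1$ gives $H_{\{k\}}+D_k=O(n/k)$.

Take a deterministic learner with $B<\min\{T_0,\lfloor N'_k/4\rfloor\}$, and answer all its queries with zeros. Choose an arm $i$ different from its output. Give $i$ the value $1$ at all times in the unqueried sets, and from time $T_0$ on in the queried sets. Leave all other values at $0$. This instance lies in $\mathfrak S(\pi)$, and the learner errs on it.

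Only finitely many instances arise in this way. An almost surely correct learner would have a seed that is correct on all of them, which we have just excluded.

**(ii)** Take distinct $\kappa,\kappa'\in K$. Let $\pi$ vanish for size $\kappa$, and equal $\mathbf 1\{t<T_0\}$ for the other sizes. Define $\pi'$ likewise with $\kappa'$. On either class, a knockout with $n-1$ readings of the reliable size at depth $1$ finds $i^*$.

Now suppose that, before time $T_0$, arm $1$ is strictly first in all its sets of size $\kappa$, and arm $2$ in all its sets of size $\kappa'$. These data extend to an instance of $\mathfrak S(\pi)$ with best arm $1$, and to an instance of $\mathfrak S(\pi')$ with best arm $2$. A learner with $B<T_0$ cannot distinguish them.

**(iii)** Both patterns are described by three distinct arms $(i,x,y)$, where $i$ is the best arm. They require $\tau_Q\le T_0$ for all $Q\ni i$, and $\tau_Q=1$ for all $Q\in\mathcal Q_k(i)$ that are not *exceptional*. In pattern A, a set is exceptional if it contains $x$ but not $y$. In pattern B, it is exceptional if it contains both.

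Take two labelings $(i,x,y)$ and $(i',x',y')$ of the same pattern with $i\ne i'$. Some $k$-set containing $i$ and $i'$ is exceptional for neither:

- For A, take any $k$-set containing $i,i',y,y'$.
- For B, take one that omits an element of $\{x,y\}\setminus\{i'\}$ and an element of $\{x',y'\}\setminus\{i\}$.

The arms $i$ and $i'$ cannot both be strictly first in this set. So within either class, querying every $k$-set once determines the best arm.

Finally, before time $T_0$, put arms $1$ and $2$ above all others. In their common sets, let arm $1$ lead if $3\in Q$, and let arm $2$ lead otherwise. These data extend to pattern A with labeling $(1,2,3)$ and to pattern B with labeling $(2,1,3)$. Again a learner with $B<T_0$ cannot distinguish the two. ∎

## C Proofs of Section 4

### C.1 Analysis of Sieve

We fix $\kappa$ and omit it from $w,d,p,T,\pi$ and $N$.

**Lemma C.1.** *The grid $F_\kappa$ ends at $\kappa-1$ and has $O(\Lambda\log\kappa)$ elements. For $1\le l<\kappa$, the smallest $f\in F_\kappa$ with $f\ge l$ satisfies*

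$$f\le\frac{4l}3,\qquad f+d(f)\le\min\Big\{2l,\ l+1+\frac l\Lambda\Big\},\qquad d(f)\ge\frac{w(l)}{6\Lambda}.$$

*Proof.* Consider a grid step from $f'$, where $x=\kappa-f'\ge2$. It ends at distance at least $x-\lceil x/3\rceil\ge x/2$ from $\kappa$, so it does not pass $\kappa-1$. If $f'\le\kappa/2$, the step multiplies $f'$ by at least $1+1/(3\Lambda)$. Otherwise it multiplies $\kappa-f'$ by at most $1-1/(3\Lambda)$. This proves the first sentence.

Either $f=l$, or the predecessor of $f$ is at most $l-1$. In both cases $f\le l+l/(3\Lambda)\le4l/3$ and $\kappa-f\ge(\kappa-l)/2$. Hence $w(f)\ge w(l)/2$, which gives the bound on $d(f)$. Moreover,

$$f+d(f)\le f+1+\frac f{3\Lambda}\le l+1+\frac{7l}{9\Lambda}<2l+1.\qquad∎$$

**Lemma C.2.** *Let $1\le l<\min\{m,\kappa\}$.*

*(a) $1-p(m,l)\ge l/(l+\mu_m)$.*

*(b) $\mathbb E(Y_m-l)_+\le(e\mu_m/l)^{l+1}$.*

*(c) If $v\le n$, $1\le a\le\min\{\kappa,v/2\}$ and $x=\mu_v/(4a)$, then $\mathbb P(Y_v\ge a)\ge\big(x/(1+x)\big)^a$.*

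*Proof.* (a) By (1),

$$1-p(m,l)=\mathbb E\min\Big\{1,\frac l{1+X_m}\Big\}\ge\mathbb E\,\frac l{l+X_m}.$$

Now apply Jensen's inequality and $\mathbb EX_m=(m-1)\frac{\kappa-1}{n-1}\le\mu_m$.

(b) We have $(y-l)_+\le\binom y{l+1}$ for integers $y\ge0$. Also,

$$\mathbb E\binom{Y_m}{l+1}\le\binom m{l+1}\Big(\frac\kappa n\Big)^{l+1}\le\Big(\frac{e\mu_m}{l+1}\Big)^{l+1}.$$

(c) Draw the elements of $Q$ one at a time. Call a draw *good* if it lies in $[v]$, or if $a$ elements of $[v]$ have already been drawn. Given the past, each draw is good with probability at least $(v-a)/n\ge v/(2n)$.

Form $a$ disjoint blocks of $\lfloor\kappa/a\rfloor\ge\kappa/(2a)$ consecutive draws. Given the earlier blocks, each block contains a good draw with probability at least $1-e^{-x}\ge x/(1+x)$. If all blocks do, then $Y_v\ge a$. ∎

**Lemma C.3.** *Let $\mathbf s\in\mathfrak S(\pi)$ and $1\le l<\min\{m,\kappa\}$, and take $f$ from Lemma C.1. Suppose that $i^*\in U$, $M=|U|\ge Cm$ and $b\ge6\Lambda M\,T(m,l)/w(l)$. Then the output of Sieve$(U,\kappa,f,b)$ contains $i^*$ with probability at least $3/4$.*

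*Proof.* Lemma C.1 gives $M\ge8f$ and $t\ge T(m,l)$. Hence $\pi(t,l)<p(m,l)$.

**Case 1: Nomination.** Here $\mu_M\ge24f\ge24l$. A draw nominates $i^*$ whenever $i^*\in Q$ and $\mathrm{rk}_Q(t)\le l$. By Lemma C.2(a), this has probability at least $\frac\kappa n\cdot\frac l{l+\mu_m}$. There are at least $M/(8f)\ge3M/(32l)$ draws. The product of these two quantities is

$$\frac3{32}\cdot\frac{\mu_M}{l+\mu_m}\ge\frac3{32}\cdot\frac1{1/24+1/C}>2.$$

So $i^*$ is missed with probability at most $e^{-2}<1/4$.

**Case 2: Rejection.** Put $a=f+d(f)$, $\rho=m/M\le1/C$ and $y=\mu_M/(32l)$. Since $\mu_M<24f\le32l$, we have $y<1$.

Condition on the past at an iteration with $i^*\in V$, and let $v=|V|>M/4$. We have $a\le2l\le v/2$ and $\mu_v/(4a)\ge y$. By Lemma C.2(c), the next set is drawn uniformly from at least $\binom n\kappa(y/2)^a$ sets.

Arm $i^*$ is deleted only if at least $f\ge l$ other arms are placed ahead of it, and then $\mathrm{rk}_Q(t)>l$. By Lemma C.2(b), the number of sets with this property is less than

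$$Np(m,l)=\binom n\kappa\frac{\mathbb E(Y_m-l)_+}m\le\binom n\kappa\frac{(32ey\rho)^{l+1}}m.$$

There are at most $M$ iterations. The probability that $i^*$ is ever deleted is therefore at most

$$\frac1\rho(32ey\rho)^{l+1}\Big(\frac2y\Big)^a=64e\,(64e\rho)^l\Big(\frac2y\Big)^{a-l-1}.$$

Now $2/y=64\,l\,n/(\kappa M)\le n$, and $0\le a-l-1\le l/\Lambda$ by Lemma C.1. So the last factor is at most $n^{l/\Lambda}=2^l$. The whole expression is at most

$$64e\,(128e/C)^l\le8192e^2/C=e^2/32<1/4.\qquad∎$$

### C.2 Proofs of Theorems 4.1 and 4.2

**Lemma C.4.** *Let $\mathbf s\in\mathfrak S(\pi)$, $\delta'\le1/2$ and $\Gamma=\ln(2G/\delta')$. If $i^*\in\{i,j\}$ and $20G\Gamma D_\kappa\le b'\le B$, then Duel$(i,j,\kappa,b',\delta')$ returns $i^*$ with probability at least $1-\delta'$.*

*Proof.* We show that some depth passes the test $|\hat z_t|>c_t$, and that the largest such depth favors $i^*$. By symmetry we may assume $i=i^*$.

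Let $z_t$ be the average sign over all $N'_\kappa$ common sets. By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$ we have $|\hat z_t-z_t|\le c_t$ at every depth used. Assume that this holds.

Let $t_0$ attain $D_\kappa$, and put $\varepsilon=\varepsilon_\kappa(t_0)$. The sign is $+1$ whenever $\mathrm{rk}_Q(t)=1$. So for $t\ge t_0$,

$$z_t\ge1-\frac{2N_\kappa\pi_\kappa(t_0,1)}{N'_\kappa}=\varepsilon>0.$$

Thus no depth $t\ge t_0$ has $\hat z_t<-c_t$.

Let $t_1$ be the power of two in $[t_0,2t_0)$. Then $t_1<2D_\kappa\le B$, and at this depth $\nu\ge9\Gamma\min\{N'_\kappa,\varepsilon^{-2}\}$. Either all common sets are read, or $\nu\ge9\Gamma\varepsilon^{-2}$. In both cases $c_{t_1}<\varepsilon/2$, and so $\hat z_{t_1}>c_{t_1}$. ∎

*Proof of Theorem 4.1.* Consider a round that starts with $i^*\in U$ and $M=|U|\ge2^gC$. Put

$$m=\Big\lfloor\frac M{2^{g-1}C}\Big\rfloor\ge2.$$

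The sets passed to Halve in this round have sizes $\lfloor M/2^j\rfloor$ for $0\le j<g$. All these sizes lie between $Cm$ and $2^gCm\le4LCm$.

Let $(\kappa,l)$ attain $h_K(m)$, and take $f$ from Lemma C.1. The first condition on $B$ gives

$$b\ge24C\Lambda L\,h_K(m)=6\Lambda\cdot4LCm\cdot\frac{T_\kappa(m,l)}{w_\kappa(l)}.$$

So Lemma C.3 applies to every call of Sieve for the strategy $(\kappa,f)$ whose input contains $i^*$. By Hoeffding's inequality, each of the $g$ calls of Halve for this strategy loses $i^*$ with probability at most $e^{-q/8}$. The other strategies only add arms to the union.

Over all rounds, $i^*$ is lost with probability at most $\Lambda ge^{-q/8}\le\delta/2$. The second condition on $B$ is that of Lemma C.4 for $b'=B/(2J)$ and $\delta'=\delta/(2J)$. There are fewer than $J$ duels, so $i^*$ loses one with probability at most $\delta/2$. ∎

*Proof of Theorem 4.2.* The lower bound follows from Theorem 3.1. For the upper bound, run CSS with $L=g=1$ and $\delta=1/4$. In each round use only the strategy selected in the preceding proof, which is determined by $\pi$ and $|U|$. Choose $k_0$ attaining $D_K$. The same proof applies. Now $J$ is a constant and $q=O(\log(2\Lambda))$, so the two conditions hold for a budget of the stated order. ∎

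### C.3 Proofs of the Corollaries

Corollary 4.3 follows by applying Theorems 3.1 and 4.1 with $\pi=\pi^{\mathbf s}$. For the rest, let $p_0=p_k(2,1)=N'_k/(2N_k)\le1/2$.

**Lemma C.5.** *Suppose that $\bar\tau\ge1$ and $\pi_k(t,l)\le p_0/2+\bar\tau/(t+1)$ for all $t,l$. Then $H_{\{k\}}\le32\frac nk\bar\tau$ and $D_k\le256\frac nk\bar\tau$.*

*Proof.* If $p=p_k(m,l)\ge p_0$, then $\pi_k(t,l)<p$ at $t=\lfloor2\bar\tau/p\rfloor$. Hence $T_k(m,l)\le2\bar\tau/p$. Let $\mu=km/n$.

If $\mu\le4$, take $l=1$, so that $p\ge p_0$ by monotonicity. We have $\mathbb P(X_m=0)\le(1-\frac{m-1}{n-1})^{k-1}\le e^{-\mu/4}$. By (1),

$$p\ge\tfrac12\mathbb P(X_m\ge1)\ge\mu/16.$$

So $h_{\{k\}}(m)\le32\frac nk\bar\tau$.

If $\mu>4$, take $l=\lfloor\mu/2\rfloor$. Then $\mu/4\le l\le\min\{m,k\}/2$ and $p\ge1-l/\mu\ge1/2$. So $h_{\{k\}}(m)\le16\frac nk\bar\tau$.

Finally, $\varepsilon_k(t)\ge1/4$ at $t=\lfloor4\bar\tau/p_0\rfloor$. Hence $D_k\le64\bar\tau/p_0\le256\frac nk\bar\tau$. ∎

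*Proof of Corollary 4.4.* The value $\pi^{\mathbf s}_k(t,l)$ is at most the fraction of sets with $\tau_Q\ge t+1$. The discarded sets contribute at most $p_0/2$. By Markov's inequality, the others contribute at most $\bar\tau/(t+1)$. Apply Lemma C.5 and Theorem 4.1. ∎

*Proof of Corollary 4.5.* Take $\pi=\pi^{\mathbf s}$. We have $\pi_2(t,1)=0$ for $t\ge\theta_{\rm R}$. This gives $D_2\le\theta_{\rm R}$ and $H_K\le n\theta_{\rm R}$.

For the other bound, let $\kappa$ be the largest power of two not exceeding $\min\{m,k\}$, and let $l=\kappa/2$. Then $T_\kappa(m,l)\le\theta_{\rm H}$, so $h_K(m)\le2m\theta_{\rm H}/\kappa\le4\frac nk\theta_{\rm H}$. Apply Theorem 4.1 with $|K|\le\log_2k$. ∎

*Example (c).* Here $T_k(m,l)\le2p_k(m,l)^{-1/\alpha}$. The two choices of $l$ in Lemma C.5 give $H_{\{k\}}=O((n/k)^{1/\alpha})$. Also $D_k\le4\lceil(2/p_0)^{1/\alpha}\rceil$. Conversely, $\pi_k(t,1)<p_0$ implies $N_kt^{-\alpha}<N'_k$, so $T_k(2,1)\ge(n/k)^{1/\alpha}$. Theorem 4.2 gives the claim.

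## D Proof of Corollary 5.1

Fix $Q\in\mathcal Q_k(i^*)$ and $j\in Q\setminus\{i^*\}$, and write $\Delta=\Delta_{(2)|Q}$. Let $Z_r$ be the centered sum of the first $r$ differences between the observations of $j$ and of $i^*$. By the Cauchy–Schwarz inequality, its increments are $2\sigma$-sub-Gaussian. So with $\xi=\Delta/(4\sigma^2)$, the process $\exp(\xi Z_r-2\sigma^2\xi^2r)$ is a nonnegative supermartingale.

If $s_{j|Q}(r)\ge s_{i^*|Q}(r)$, then $Z_r\ge r\Delta$, and the process is at least $\exp(r\Delta^2/(8\sigma^2))$. Ville's maximal inequality and a union bound over $j$ give

$$\mathbb P(\tau_Q>t)\le k\,e^{-t\Delta^2/(8\sigma^2)},\qquad\text{hence}\qquad\mathbb E\,\tau_Q\le1+\frac{8\sigma^2(1+\ln k)}{\Delta^2}.$$

The trimmed mean $\bar\tau$ is at most the mean of $\tau_Q$ over the sets retained in the definition of $A$. By Markov's inequality, with probability at least $7/8$,

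$$\bar\tau\le8\big(1+8\sigma^2(1+\ln k)A\big).$$

Draw all observations in advance and condition on them. The resulting instance satisfies (A1) and (A2) almost surely. Corollary 4.4 with error probability $1/8$ shows that one run with budget $\tilde O(\frac nk(1+\sigma^2A))$ returns $i^*$ with overall probability at least $3/4$.

Perform $\lceil8\ln(1/\delta)\rceil$ runs, computing the statistics of each run from fresh observations, and return the most frequent output. By Hoeffding's inequality, it is wrong with probability at most $\delta$. ∎
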